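# The Cost of Localized Prediction Under Nonignorable Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract:** With nonignorably missing responses, weighted conformal prediction attains approximate local coverage and asymptotically optimal length if the propensity score is consistently estimated. This paper determines the cost of exact local coverage when the propensity has no parametric form. We consider one real nonresponse instrument and an inverse propensity with known bounds on its size and total variation. Expected length, truncated at the sample size $n$, is evaluated when the instrument and the response are bivariate normal. There the propensity is identified, and marginal, local and conditional coverage share one oracle interval, yet their costs differ. The smallest excess length is below every power of $1/\log n$ for marginal coverage. It has order $(\log n)^{-3/2}$ on a fixed interval of instrument values with a finite endpoint. It has order $(\log n)^{-1}$ on intervals in a bounded range whose width is at least $n^{-1/3}$ and is $o\{(\log n)^{-1/2}\}$. We obtain sharp constants for these shrinking intervals and for fixed intervals below an explicit width. One randomized procedure attains all the upper bounds and has finite-sample coverage for every joint law of the instrument and the response.

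*Key words and phrases:* Band-limited approximation; Local coverage; Lower bound; Nonignorable missing; Nonresponse instrument.

## 1. Introduction

A prediction set is most useful when its guarantee holds for subjects who resemble the one at hand. With complete data, this can be arranged by partitioning the covariate space and calibrating within each cell (Lei and Wasserman, 2014). When nonresponse depends on the response itself, calibration also needs inverse propensity weights. These can be learned indirectly through a nonresponse instrument, also called a shadow variable (d'Haultfœuille, 2010; Shao and Wang, 2016). In this paper, we ask what localization costs when the weights are learned in this way without a parametric model.

Our starting point is Yi et al. (in press), who combine weighted conformal prediction (Tibshirani et al., 2019) with a density score and a partition. Their Theorems 1 and 2 give marginal and local coverage, each up to a multiple of the $L^1$ error of the estimated nonresponse odds. Their Theorem 3 gives convergence, without a rate, to the highest prediction density (HPD) set as the cells shrink. The response enters their propensity model parametrically. They leave the relaxation of this model open, and suggest the nonparametric shadow variable approach of Li, Miao and Tchetgen Tchetgen (2023).

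Several related limits are known. Lee, Dobriban and Tchetgen Tchetgen (2026) characterize when finite length is possible with an instrument of the other kind, one that affects nonresponse but not the outcome. Gaussian deconvolution has logarithmic rates and a sharp frequency cutoff (Carroll and Hall, 1988; Efromovich, 1997). The closest lower bounds that we know are those of Xie (2026), who obtains logarithmic minimax rates for posterior quantiles and conditional coverage errors in an empirical Bayes model with known Gaussian noise. These results do not give the shortest length compatible with exact coverage, or its dependence on the cell. Our contribution has three parts.

First, we prove lower bounds for all procedures, including randomized ones, at the bivariate normal model. Exact coverage on a fixed interval with a finite endpoint costs order $(\log n)^{-3/2}$ in length, and the cost comes from the endpoints. On rapidly shrinking intervals it costs order $(\log n)^{-1}$. A procedure that avoids these costs has a worst-case coverage error of at least the same order.

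Second, we give a procedure whose local coverage has no error term, for any outcome law and any inverse propensity in the bounded-variation class. At the normal model it attains both rates. It also attains the constants for shrinking cells and for fixed cells below an explicit width. For marginal coverage, its excess length is below every power of $1/\log n$. Thus the marginal and local guarantees, which Yi et al. control by the same error, have different optimal costs.

Third, we bound the speed at which a locally valid set can approach the HPD set in this model. It follows that enlarging the HPD set loses a factor of at least order $\sqrt{\log n}$ in excess length.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Proposed Method

### 2.1 Setup and Motivation

Let $Y\in\mathbb R$ be the response, $Z\in\mathbb R$ a fully observed instrument, and $\delta$ the indicator that $Y$ is observed. The triples $(Z_i,Y_i,\delta_i)$, $i\le n+1$, are independent and identically distributed. We predict $Y_{n+1}$ from $Z_{n+1}$ and $\{(Z_i,\delta_iY_i,\delta_i):i\le n\}$. Write $V(w)$ for the total variation of a function $w$ on $\mathbb R$, and fix a known $M>1$.

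**Assumption 1.** $\mathbb P(\delta=1\mid Z,Y)=1/w(Y)$ for some $w$ in
$$\mathcal W=\{w:\mathbb R\to[1,M]:\ V(w)\le M\}.$$

Let $\mathcal P$ be the set of laws satisfying Assumption 1. The law of $(Z,Y)$ is unrestricted, and every monotone propensity bounded below by $1/M$ is allowed. This corresponds to Model 2 of Yi et al. with no additional covariates and with the response factor left unspecified.

A procedure is a jointly measurable set $\widehat C(z)$ that depends on the data and an independent random seed. For a prespecified interval $A$, its worst-case local coverage error is
$$\Delta_n=\sup_{P\in\mathcal P:\,P(Z\in A)>0}\Big[1-\alpha-P\{Y_{n+1}\in\widehat C(Z_{n+1})\mid Z_{n+1}\in A\}\Big]_+ .$$
The choice $A=\mathbb R$ gives marginal coverage, and a partition is treated cell by cell. We seek the shortest sets with $\Delta_n=0$.

### 2.2 A Confidence Set for the Weights

Assumption 1 implies $\mathbb E\{\delta w(Y)-1\mid Z\}=0$. With $N_I=\#\{i\le n:Z_i\in I\}$, define
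$$\widehat{\mathcal W}=\Big\{v\in\mathcal W:\ \Big|\sum_{i\le n:\,Z_i\in I}\{\delta_iv(Y_i)-1\}\Big|\le M\sqrt{2N_I\log n}\ \text{ for all intervals }I\Big\}.\tag{2.1}$$
We require coverage under every member of this set. Protecting against a confidence set for a nuisance parameter is a familiar idea (Berger and Boos, 1994; Ignatiadis and Wager, 2022). Si et al. (2024) and Li, Han and Ma (2026) use it for prediction under label shift. Here the shape of the prediction set must also be optimized.

### 2.3 Localized Prediction

An *inclusion function* is a measurable map $J(z,y)\in[0,1]$, giving the probability that $y$ is included at $z$. Put $L=\lceil n^{1/16}\rceil$ and divide $[-L,L)^2$ into $m=4L^4$ squares of side $1/L$. Let $\mathcal J$ consist of the inclusion functions that are constant on each square and zero elsewhere. Call $J\in\mathcal J$ *feasible* if
$$\inf_{v\in\widehat{\mathcal W}}\frac1{N_A}\sum_{i\le n:\,Z_i\in A}\delta_iv(Y_i)J(Z_i,Y_i)\ \ge\ 1-\alpha+\frac4{n^2}+mM\sqrt{\frac{\log(mn)}{N_A}}.\tag{2.2}$$

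**Algorithm 1: Localized Prediction With Unspecified Weights**

*Input:* data, cell $A$, level $\alpha\in(0,1)$, bound $M$.

1. Form $\widehat{\mathcal W}$. Return $\mathbb R$ if $N_A=0$, if $\widehat{\mathcal W}$ is empty, or if no $J$ is feasible.
2. Let $\widehat J$ minimize $N_A^{-1}\sum_{i\le n:\,Z_i\in A}\int J(Z_i,y)\,dy$ over feasible $J$, breaking ties lexicographically.
3. Draw $\xi$ uniformly from $(0,1)$.

*Output:* $\widehat C(z)=\{y:\widehat J(z,y)>\xi\}$ for $z\in A$.

**Remark 1** (Computation). Only the values of $v$ at the observed responses matter, and they range over a polytope. Step 2 is therefore a linear program. The tuning is chosen for short proofs and is too conservative for practical sample sizes.

## 3. Theoretical Results

We begin with coverage, which needs only Assumption 1.

**Theorem 1.** *For every interval $A$ and every $n\ge2/\sqrt\alpha$, Algorithm 1 has $\Delta_n=0$.*

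Length is evaluated at a law $P_0\in\mathcal P$ of the following form, which the algorithm does not know.

**Assumption 2.** Under $P_0$, $(Z,Y)$ is standard bivariate normal with correlation $\rho\in(0,1)$. The weight $w_0$ satisfies $\inf w_0>1$, $\sup w_0<M$ and $V(w_0)<M$.

This includes responses that are missing completely at random. Let $\phi$ and $\Phi$ denote the standard normal density and distribution, and write $\Phi(A)=\int_A\phi$. Put
$$\sigma=\sqrt{1-\rho^2},\qquad \ell=\sigma\Phi^{-1}(1-\alpha/2),\qquad \lambda=\sigma^{-1}\phi(\ell/\sigma).$$
The HPD set is $C(z)=[\rho z-\ell,\rho z+\ell]$. Its density threshold $\lambda$ does not depend on $z$, so it is the oracle for every cell.

**Definition 1.** The excess length of a procedure is
$$\mathcal E_n=\mathbb E_0\big[\min\{|\widehat C(Z_{n+1})|,n\}\mid Z_{n+1}\in A\big]-2\ell ,$$
where $|\cdot|$ is Lebesgue measure.

The truncation accommodates the rare output $\mathbb R$, and it only strengthens the lower bounds. Our results involve the length scale
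$$h_n=\left\{\frac{2\pi^2\sqrt{1-\rho^4}\,\operatorname{arccosh}(\rho^{-2})}{\log n}\right\}^{1/2}\tag{3.1}$$
and one universal constant. The *spectrum* of a function is the support of its distributional Fourier transform, with the convention $\widehat g(t)=\int g(x)e^{-itx}dx$. Write $x_\pm=\max(\pm x,0)$.

**Definition 2.** Let $\mathcal G$ be the set of functions $g\ge0$ with $g-x_+\in L^2(\mathbb R)$ and spectrum in $[-2\pi,2\pi]$. Define
$$\kappa=\inf_{g\in\mathcal G}I(g),\qquad I(g)=\int\Big[\tfrac12\{g(x)-x_+\}^2+x_-g(x)\Big]dx .$$

Lemma 2 shows that $1/(48\pi^4)\le\kappa<\infty$. We distinguish three cases.

**(M) Marginal coverage.** $A=\mathbb R$.

**(F) A fixed cell.** $A\ne\mathbb R$ is a fixed interval of positive length, with set of finite endpoints $\partial A$. Put
$$\Gamma_n=\frac{2\kappa\ell}{\rho\sigma^2}\cdot\frac{\sum_{z\in\partial A}\phi(z)}{\Phi(A)}\;h_n^3 .\tag{3.2}$$

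**(S) Shrinking cells.** The intervals $A=A_n$ lie in a fixed bounded set, with $|A_n|\ge n^{-1/3}$ and $|A_n|=o(h_n)$. Put
$$\Gamma_n=\frac{\ell h_n^2}{6\sigma^2}=\frac{\pi^2\,\Phi^{-1}(1-\alpha/2)\sqrt{1+\rho^2}\,\operatorname{arccosh}(\rho^{-2})}{3\log n}.\tag{3.3}$$

**Theorem 2.** *Under Assumption 2, every sequence of procedures satisfies*
$$\mathcal E_n+\Delta_n/\lambda\ \ge\ \{1-o(1)\}\,\Gamma_n$$
*in case (S), and in case (F) if $\rho|A|<2\ell$. For the remaining cells in case (F), the bound holds with $\Gamma_n/2$ in place of $\Gamma_n$.*

Theorem 2 limits any extension of the local guarantee of Yi et al. to the class $\mathcal P$. If the excess length is $o(\Gamma_n)$, the worst-case coverage error is at least of order $\Gamma_n$, however the weights are estimated.

The alternatives in the proof share with $P_0$ both the law of $Z$ given $Y$ and the law of the complete cases. Knowing these laws therefore does not help. The bound also holds in models with further covariates, since independent covariates can be absorbed into the random seed.

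**Theorem 3.** *Under Assumption 2, Algorithm 1 satisfies $\mathcal E_n\le\{1+o(1)\}\Gamma_n$ in cases (F) and (S). In case (M), it satisfies $\mathcal E_n\le C_r(\log n)^{-r}$ for every $r$ and all large $n$.*

Together, Theorems 1–3 give the smallest excess length among procedures with $\Delta_n=0$.

| Coverage requirement | Order | Leading term |
|---|---|---|
| Marginal | below every power of $1/\log n$ | |
| Fixed cell, $\rho\lvert A\rvert<2\ell$ | $(\log n)^{-3/2}$ | (3.2) |
| Other cells in (F) | $(\log n)^{-3/2}$ | between $1/2$ and $1$ times (3.2) |
| Shrinking cells | $(\log n)^{-1}$ | (3.3) |

For $\rho^2=1/2$ and $\alpha=0.1$, the term (3.3) is about $8.7/\log n$, while the oracle length is $2.33$. The cost is not a failure of identification, since Lemma 1(i) shows that the moment condition determines $w_0$ almost everywhere.

The following picture motivates the proofs. The instrument detects oscillations of the weight with period above $h_n$, and misses faster ones. A valid procedure must therefore cover each value $y$ with a probability that varies smoothly at scale $h_n$. For the HPD set, this probability is smooth in case (M), has kinks caused by the cell's endpoints in case (F), and has near-jumps in case (S). Smoothing a kink costs order $h_n^3$, and smoothing a jump costs order $h_n^2$.

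**Remark 2** (Soft cells). Let $k:\mathbb R\to[0,1]$ be fixed and not identically zero, with bounded derivatives of all orders. Assign each subject to the cell independently with probability $k(Z_i)$. Then Theorem 1 and the bound for case (M) remain true, as shown in Section S4. The cost in case (F) is thus due to the hard boundary.

Our last result concerns the criterion in Theorem 3 of Yi et al., the probability of the symmetric difference from the HPD set.

**Theorem 4.** *Under Assumption 2, there is $c>0$ such that every sequence of procedures with $\Delta_n=0$ satisfies, for large $n$,*
$$P_0\{Y_{n+1}\in\widehat C(Z_{n+1})\setminus C(Z_{n+1})\mid Z_{n+1}\in A\}\ \ge\ \begin{cases}c(\log n)^{-1}&\text{in case (F)},\\ c(\log n)^{-1/2}&\text{in case (S)}.\end{cases}$$

Since the conditional density is bounded, a valid set that always contains the HPD set has excess length of at least these orders. Both exceed the optimum by a factor of order $\sqrt{\log n}$.

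## 4. Discussion

The parametric propensity model of Yi et al. can be removed in the setting studied here, and the local coverage error can be removed with it. At the normal model the oracle length is still attained in the limit, but only logarithmically fast on the cells in (F) and (S). This does not conflict with their results, which are stated for a smaller class of mechanisms.

Several questions remain. We have no closed form for $\kappa$, and the constant for wide fixed cells is determined only within a factor of two. We have not treated shrinking cells whose width is of order $h_n$ or larger, or partitions chosen from the data. The upper bounds on length concern a normal pair with no further covariates, and other laws may give other rates.

## Supplementary Materials

### S1. Proof of Theorem 1

Let $w$ be the true weight. Given $Z_1,\dots,Z_n$, the variables $\delta_iw(Y_i)-1$ are independent, centered, and lie in an interval of length $M$. Intervals select at most $n^2$ nonempty index sets. Hoeffding's inequality gives $P(w\notin\widehat{\mathcal W})\le2n^{-2}$.

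Now condition instead on the set $\{i:Z_i\in A\}$, assumed nonempty. For a grid square $R$, the cell average of $\delta_iw(Y_i)1_R(Z_i,Y_i)$ has mean $P\{(Z,Y)\in R\mid Z\in A\}$. By Hoeffding's inequality, all $m$ averages are within $M\{\log(mn)/N_A\}^{1/2}$ of their means, except with probability $2n^{-2}$.

Put $\gamma=4n^{-2}\le\alpha$. Outside these two exceptional events, (2.2) shows that the output has coverage at least $1-\alpha+\gamma$ given the data. This also holds when the output is $\mathbb R$. The overall coverage is at least $(1-\gamma)(1-\alpha+\gamma)\ge1-\alpha$. ∎

### S2. Auxiliary Results

From now on Assumption 2 holds. We write $O(h_n^\infty)$ for a quantity that is $O(h_n^r)$ for every $r$. Every negative power of $n$ is such a quantity. In all three cases, $\Phi(A)\ge cn^{-1/3}$.

Let $f(y\mid z)$ be the conditional density under $P_0$, let $p(z,y)=\phi(z)f(y\mid z)$, and let $\mathbb E_A$ denote expectation over $Z$ given $Z\in A$. The absolute slope of $f(\cdot\mid z)$ at the endpoints of $C(z)$ is $s=\lambda\ell/\sigma^2$. For an inclusion function $J$, define
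$$c_J(y)=\mathbb E_A\{J(Z,y)f(y\mid Z)\},\qquad \operatorname{cov}(J)=\int c_J,\qquad \operatorname{len}(J)=\mathbb E_A\int J(Z,y)\,dy .$$
Let $J_0(z,y)=1\{y\in C(z)\}$. Since $J-J_0$ and $\lambda-f$ never have opposite signs,
$$\mathcal R(J):=\mathbb E_A\int|J-J_0|\,|f-\lambda|\,dy=\lambda\{\operatorname{len}(J)-2\ell\}-\{\operatorname{cov}(J)-(1-\alpha)\}.\tag{S1}$$

Set $Tb(z)=\int b(y)f(y\mid z)dy$ and $\|Tb\|^2=\int(Tb)^2\phi$. Put
$$\nu=\operatorname{arccosh}(\rho^{-2}),\qquad \beta=(1-\rho^4)^{-1/2},\qquad B=2\pi/h_n .$$
Let $\mathsf h_k$ be the orthonormal Hermite functions, and let $e_k(y)=\beta^{1/4}\mathsf h_k(\beta^{1/2}y)$. These form an orthonormal basis of $L^2(\mathbb R)$, whose inner product we denote by $\langle\cdot,\cdot\rangle$. They are eigenfunctions of $\mathcal H=-\partial_y^2+\beta^2y^2$, with eigenvalues $\mu_k=\beta(2k+1)$. By the Hermite recurrences, each Schwartz seminorm of $e_k$ grows at most polynomially in $k$. Definition (3.1) gives
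$$e^{\nu(k+1/2)}=n^{\mu_k/B^2}.\tag{S2}$$

**Lemma 1.** *Let $a$ range over a bounded subset of the Schwartz space, and let $r$ be any positive integer.*

*(i) There is $c_\rho>0$ such that $\|Tb\|^2=c_\rho\sum_ke^{-\nu k}\langle b,e_k\rangle^2$ for real $b\in L^2(\mathbb R)$. For bounded $b$, $|\langle b,e_k\rangle|\le c_\rho^{-1/2}e^{\nu k/2}\|Tb\|$.*

*(ii) $\big|\int a(y)e^{ity}e_k(y)dy\big|\le C_r\{(1+|t|)/|\mu_k-t^2|\}^r$.*

*(iii) Fix $\varepsilon\in(0,1)$. Suppose $|G(y)|\le C(1+|y|)$ and $G$ has spectrum in $[-(1-\varepsilon)B,(1-\varepsilon)B]$. For large $n$, $|\langle aG,e_k\rangle|\le C_r\mu_k^{-r}$ whenever $\mu_k>(1-\varepsilon)B^2$.*

*Proof.* (i) The quadratic form has kernel $\int f(y\mid z)f(y'\mid z)\phi(z)dz$. This is the standard bivariate normal density with correlation $\rho^2$. Mehler's formula states that
$$\sum_ke^{-\nu k}\mathsf h_k(x)\mathsf h_k(x')=\frac1{\sqrt{\pi(1-e^{-2\nu})}}\exp\Big\{-\frac{(x^2+x'^2)\cosh\nu-2xx'}{2\sinh\nu}\Big\}.$$
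At $(x,x')=\beta^{1/2}(y,y')$, the exponent is $-(y^2+y'^2-2\rho^2yy')/\{2(1-\rho^4)\}$. This proves the identity. For bounded $b$, apply it to $b1_{[-R,R]}$, keep one term, and let $R\to\infty$.

(ii) We have $(\mathcal H-t^2)(ae^{ity})=e^{ity}(\mathcal H-2it\partial_y)a$. Hence $\|(\mathcal H-t^2)^r(ae^{ity})\|_2\le C_r(1+|t|)^r$. Take the inner product with $e_k$.

(iii) For large $n$, the bound $|t|\le(1-\varepsilon)B+1$ implies $t^2\le(1-\varepsilon/2)\mu_k$. Apply (ii) to $y^ja$ for $j\le3$. On this range of $t$, the Fourier transform of $ae_k$ and its first three derivatives are then $O(\mu_k^{-r-1})$.

Multiply this transform by a smooth cutoff with uniformly bounded derivatives, supported in that range and equal to one near the spectrum of $G$. This leaves the pairing with $G$ unchanged. It replaces $ae_k$ by a function bounded by $CB\mu_k^{-r-1}(1+|y|)^{-3}$, and integration against $G$ gives the claim. ∎

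Part (ii) of the next lemma is the known problem of the best band-limited minorant of $x_+$ (see Littmann, 2006). We include the short argument.

**Lemma 2.** *(i) $1/(48\pi^4)\le\kappa<\infty$. For $g\in\mathcal G$, the function $d=g-x_+$ has a bounded version that is Hölder continuous of order $1/2$.*

*(ii) If $0\le G\le1$ has spectrum in $[-2\pi,2\pi]$, then $\int|x|\,|G(x)-1(x>0)|\,dx\ge1/12$. Equality holds for a Lipschitz function $G_*$ in this class for which $G_*-1/2$ is odd.*

*Proof.* Away from the origin, the Fourier transform of $x_+$ is $-t^{-2}$.

(i) We have $\widehat d\in L^2$ and $\widehat d(t)=t^{-2}$ for $|t|>2\pi$. Thus $(1+|t|^{1/2})\widehat d$ is integrable, which gives the regularity. Plancherel's theorem gives
$$I(g)\ge\frac1{4\pi}\int_{|t|>2\pi}t^{-4}dt=\frac1{48\pi^4}.$$
For finiteness, convolve $x_+$ with an even Schwartz probability density whose spectrum lies in $[-2\pi,2\pi]$. The resulting $d$ decreases rapidly.

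(ii) The integrand is $K(x)=x_+-xG(x)\ge0$, and we may assume it is integrable. Then $\widehat K$ is continuous and equals $-t^{-2}$ for $|t|\ge2\pi$. Integrating $K$ against the nonnegative Fejér kernel of period one gives
$$0\le\int K-2\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)\frac1{(2\pi j)^2}.$$
Letting $N\to\infty$ yields $\int K\ge1/12$.

For equality, take $G_*=(1+H)/2$, where
$$H(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big\{\sum_{j\ne0}\frac{\operatorname{sgn}j}{(x-j)^2}+\frac2x\Big\}.$$
This odd entire function has exponential type $2\pi$ and satisfies $|H|\le1$ on $\mathbb R$ (Vaaler, 1985). It therefore has the required spectrum, and it is Lipschitz by Bernstein's inequality. For $x>0$,
$$1-H(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big\{\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x\Big\}.$$
The braces contain twice the trapezoidal error for $\int_x^\infty t^{-2}dt$, which is $O(x^{-3})$. So $K$ is continuous, is $O(x^{-2})$, and vanishes at the integers. Poisson summation gives $\int K=1/12$. ∎

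### S3. Proofs of Theorems 2 and 4

Write $h=h_n$. Let $\Psi$ be the set of real Schwartz functions whose spectrum is a compact subset of $\{|t|>2\pi\}$. A tempered function has spectrum in $[-2\pi,2\pi]$ exactly when it integrates to zero against every $\psi\in\Psi$.

**Lemma 3.** *Let $\psi\in\Psi$, let $\chi$ be smooth with compact support, and let $y_n$ be bounded. For sufficiently small fixed $\varepsilon_0>0$, put $b(y)=\varepsilon_0\chi(y-y_n)\psi\{(y-y_n)/h\}$. Then every procedure satisfies, for both signs,*
$$\mathbb E_0\big[1\{Y_{n+1}\in\widehat C(Z_{n+1})\}\{1\pm b(Y_{n+1})\}\mid Z_{n+1}\in A\big]\ge1-\alpha-\Delta_n-O(h^\infty).$$

*Proof.* It suffices to treat the plus sign. For some $\varepsilon>0$, $b$ is a mixture of the functions $\chi(y-y_n)e^{ity}$ with $|t|\ge(1+\varepsilon)B$, under a complex measure of bounded total variation. By Lemma 1(ii), $\langle b,e_k\rangle=O(h^\infty)$ uniformly over $\mu_k\le(1+\varepsilon)B^2$.

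Subtract these $O(B^2)$ components from $b$, and call the result $\widetilde b$. Then $\widetilde b-b$ is $O(h^\infty)$ in supremum norm and in total variation. Lemma 1(i) and (S2) give $\|T\widetilde b\|^2\le Cn^{-1-\varepsilon}$.

Put $u=\widetilde b-\mathbb E_0\widetilde b(Y)$. The subtracted constant is at most $\|T\widetilde b\|$ in absolute value, so
$$\|u-b\|_\infty=O(h^\infty),\qquad \|Tu\|^2\le Cn^{-1-\varepsilon},\qquad \|u\|_\infty+V(u)\le C\varepsilon_0 .$$
Let $P_1$ have joint density $p(z,y)\{1+u(y)\}$ and weight $w_0(1+u)$. By Assumption 2, $P_1\in\mathcal P$ when $\varepsilon_0$ is small.

On $\{\delta=1\}$, both observed-data densities equal $p/w_0$. On $\{\delta=0\}$, they differ by $\phi\,Tu$, and the density under $P_0$ is at least $(1-1/\inf w_0)\phi$. The $\chi^2$ divergence for one observation is therefore $O(n^{-1-\varepsilon})$. Hence the laws of the two samples are $O(n^{-\varepsilon/2})$ apart in total variation. Also,
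$$|P_1(Z\in A)/\Phi(A)-1|\le\|Tu\|\,\Phi(A)^{-1/2}=O(h^\infty).$$
Local coverage under $P_1$ is at least $1-\alpha-\Delta_n$. Replacing the sample law by that under $P_0$, $P_1(Z\in A)$ by $\Phi(A)$, and $u$ by $b$ changes this coverage by $O(h^\infty)$. ∎

**Proof of Theorem 2.** Pass to a subsequence along which $(\mathcal E_n+\Delta_n/\lambda)/\Gamma_n$ tends to its lower limit. We may assume that this ratio is bounded above. Define
$$J_n(z,y)=P_0\{y\in\widehat C(z),\ |\widehat C(z)|\le n\},$$
where the probability is over the sample and the seed. Then $\operatorname{len}(J_n)\le2\ell+\mathcal E_n$. By Markov's inequality, $P_0\{|\widehat C(Z_{n+1})|>n\mid Z_{n+1}\in A\}=O(1/n)$.

For any $b$ as in Lemma 3, we thus have $\operatorname{cov}(J_n)-|\int c_{J_n}b|\ge1-\alpha-\Delta_n-O(h^\infty)$. With (S1), this gives
$$\mathcal R(J_n)+\Big|\int c_{J_n}b\Big|\le\lambda\mathcal E_n+\Delta_n+O(h^\infty)=O(\Gamma_n).\tag{S3}$$
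We use the second term on the left to show that rescaled limits are band-limited, and then bound the first term below. The cutoff $\chi$ is even, takes values in $[0,1]$, equals one near zero, and is supported in a small interval $(-\eta,\eta)$.

*Case (S).* Choose $z_n\in A_n$ and an endpoint $y_n$ of $C(z_n)$. Write $y=y_n\pm hx$, with $x>0$ pointing into $C(z_n)$, and set $G_n(x)=\mathbb E_AJ_n(Z,y)$. Along a further subsequence, $G_n$ converges weak-star in $L^\infty$ to some $0\le G\le1$.

Take $b(y)=\varepsilon_0\chi(y-y_n)\psi(x)$. Since $f(y\mid z)\to\lambda$ for fixed $x$, uniformly over $z\in A_n$,
$$\int c_{J_n}b=\varepsilon_0\lambda h\Big\{\int G\psi+o(1)\Big\}.\tag{S4}$$
By (S3) this is $O(h^2)$. So $\int G\psi=0$ for all $\psi\in\Psi$, and Lemma 2(ii) applies to $G$.

Fix $R>1$. Since $|A_n|=o(h)$, we have $f(y\mid z)-\lambda=shx\{1+o(1)\}$ uniformly over $z\in A_n$ and $R^{-1}\le|x|\le R$. This region therefore contributes
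$$sh^2\Big[\int_{R^{-1}\le|x|\le R}x\{1(x>0)-G(x)\}dx+o(1)\Big]$$
to $\mathcal R(J_n)$. Add the two endpoints and let $R\to\infty$. We obtain $\mathcal R(J_n)\ge\{1-o(1)\}sh^2/6=\{1-o(1)\}\lambda\Gamma_n$, and (S3) completes this case.

*Case (F), Step 1: local coordinates.* A *corner* is a point $(z_*,y_*)$ with $z_*\in\partial A$ and $y_*=\rho z_*\pm\ell$. Call it *isolated* if no other $z\in\overline A$ satisfies $|y_*-\rho z|=\ell$. The lower corner at a left endpoint and the upper corner at a right endpoint are always isolated; we call these *outer* corners. If $\rho|A|<2\ell$, all four corners are isolated. Distinct isolated corners have distinct values of $y_*$.

Fix an isolated corner. Let $\iota=1$ at a left endpoint and $\iota=-1$ at a right endpoint, and write
$$y=y_*+\iota hx,\qquad z=z_*+\iota h\zeta/\rho,\qquad \zeta\ge0 .\tag{S5}$$
For small $\eta$, the following holds throughout the strip $\{z\in A,\ |y-y_*|\le\eta\}$. Up to a null set, $J_0$ is either $1(\zeta\le x)$ or its complement, and
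$$|f(y\mid z)-\lambda|\ge c\min(1,h|x-\zeta|).$$
Put $D_n=J_n-J_0$ in the first case and $D_n=J_0-J_n$ in the second. Extend $D_n$ by zero outside the strip. Then $0\le1(\zeta\le x)+D_n\le1$.

With $p_*=p(z_*,y_*)$, define
$$\omega_n=\frac{\phi(z)|f(y\mid z)-\lambda|}{\phi(z_*)sh},\qquad Q_n(x)=\int|D_n|\,\omega_n\,d\zeta,\qquad d_n(x)=\int D_n\frac p{p_*}\,d\zeta .$$
The strip contributes
$$\frac{s\phi(z_*)h^3}{\rho\Phi(A)}\int Q_n(x)\,dx\tag{S6}$$
to $\mathcal R(J_n)$. Hence $\int Q_n=O(1)$ by (S3).

*Step 2: passage to the limit.* On compact sets of $(x,\zeta)$, we have $p/p_*\to1$ and $\omega_n\to|x-\zeta|$ uniformly. On the strip, $p/p_*\le C$ and
$$p/p_*\le C\omega_n/R\qquad\text{if }|x-\zeta|\ge R\text{ and }0<R\le1/h .\tag{S7}$$
Thus $|d_n|\le C(R+Q_n/R)$. Since $Q_n\le Ch^{-2}$, the choice $R=\min(Q_n^{1/2},1/h)$ gives $|d_n|\le CQ_n^{1/2}$.

Along a further subsequence, $d_n\to d$ weakly in $L^2$ and $D_n\to D$ weak-star in $L^\infty$. The bounds $0\le1(\zeta\le x)+D\le1$ persist. Because $|D_n|=D_n\operatorname{sgn}(\zeta-x)$, passing to the limit on compact sets gives
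$$\iint|D|\,|x-\zeta|\,d\zeta\,dx\le\liminf\int Q_n .\tag{S8}$$
By (S7) and (S8), the region $|x-\zeta|\ge R$ contributes $O(1/R)$ in $L^1(dx)$ to both $d_n$ and $\int D\,d\zeta$. Testing against bounded functions with compact support shows that $d=\int D\,d\zeta$. Consequently,
$$g(x):=x_++d(x)=\int_0^\infty\{1(\zeta\le x)+D(x,\zeta)\}d\zeta\ge0 .$$
Among $[0,1]$-valued functions of $\zeta\ge0$ with integral $g(x)$, the integral against $\zeta-x$ is smallest for $1_{[0,g(x)]}$. Therefore
$$\int|D|\,|x-\zeta|\,d\zeta\ge\tfrac12g^2-xg+\tfrac12x_+^2=\tfrac12(g-x_+)^2+x_-g .$$
Together with (S8), this gives $\liminf\int Q_n\ge I(g)$.

*Step 3: the spectrum of $g$.* For $|y-y_*|\le\eta$,
$$\int_A1(\zeta\le x)\,p(z,y)\,dz=a(y)\,hx_+,\qquad a(y)=\frac1\rho\int_0^1p\Big(z_*+\frac{\theta(y-y_*)}\rho,\,y\Big)d\theta .\tag{S9}$$
The function $a$ is smooth and positive, with $a(y_*)=p_*/\rho$. In the first case of Step 1,
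$$\Phi(A)c_{J_n}(y)=h\{a(y)x_++(p_*/\rho)d_n(x)\}.$$
In the second case, the right side is subtracted from the smooth function $\int_Ap(z,y)dz$.

Take $b(y)=\varepsilon_0\chi(y-y_*)\psi(x)$. All moments of $\psi$ vanish, so a fixed smooth function integrates to $O(h^\infty)$ against $b$. Hence
$$\int c_{J_n}b=\pm\frac{\varepsilon_0p_*h^2}{\rho\Phi(A)}\Big\{\int g\psi+o(1)\Big\}.\tag{S10}$$
By (S3) this is $O(h^3)$. So $\int g\psi=0$ for all $\psi\in\Psi$, which gives $g\in\mathcal G$ and $I(g)\ge\kappa$.

Sum (S6) over the disjoint strips of the isolated corners. If $\rho|A|<2\ell$, each endpoint supplies two corners, and $\mathcal R(J_n)\ge\{1-o(1)\}\lambda\Gamma_n$. Otherwise each finite endpoint supplies at least one, which gives half of this bound. Now apply (S3). ∎

**Proof of Theorem 4.** Take $\varepsilon_0$ small enough that $|b|\le1$. The HPD set has coverage $1-\alpha$, so Lemma 3 gives
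$$2P_0\{Y_{n+1}\in\widehat C(Z_{n+1})\setminus C(Z_{n+1})\mid Z_{n+1}\in A\}\ge\Big|\int c_{J_0}b\Big|-O(h^\infty).$$
The expansions (S4) and (S10) hold for $J_0$, with $G=1(x>0)$ and $g=x_+$. Neither function has bounded spectrum, so we can choose $\psi\in\Psi$ to make the leading term nonzero. The right side then has order $h$ in case (S) and $h^2$ in case (F). ∎

### S4. Proof of Theorem 3

Put $\epsilon_n=(\log n/n)^{1/2}$, and let $\mathbb P_n$ be the empirical law. We use the relative deviation inequality for classes of finite Vapnik–Chervonenkis dimension (Boucheron, Bousquet and Lugosi, 2005, Section 5). It implies that, with probability $1-O(n^{-2})$,
$$|\mathbb P_n(R)-P_0(R)|\le C\epsilon_n\{P_0(R)^{1/2}+\epsilon_n\}\tag{S11}$$
simultaneously for all events $R=\{Z\in I\}$ and $R=\{Z\in I,Y\in I',\delta=1\}$, where $I$ and $I'$ are intervals. Let $\Omega_n$ be the event that (S11) holds and $w_0\in\widehat{\mathcal W}$. Its probability is $1-O(n^{-2})$.

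By the Jordan decomposition, each $v\in\mathcal W$ is a signed mixture of interval indicators with total mass at most $2M$. So on $\Omega_n$, the empirical mean of $\delta v(Y)1(Z\in I,Y\in I')$ is within $C\epsilon_n\{\Phi(I)^{1/2}+\epsilon_n\}$ of its expectation, uniformly in $v$, $I$ and $I'$.

**Lemma 4.** *On $\Omega_n$, $\sup_{v\in\widehat{\mathcal W}}\|T(v/w_0-1)\|\le n^{-1/2+o(1)}$.*

*Proof.* Let $u=v/w_0-1$ and $q=\phi\,Tu$. Since $\mathbb E_0\{\delta v(Y)-1\mid Z\}=Tu(Z)$, (2.1) and the preceding bounds give
$$\Big|\int_Iq\Big|\le C\epsilon_n\{\Phi(I)^{1/2}+\epsilon_n\}\qquad\text{for all intervals }I.$$
Because $|u|\le M$ and $q(z)=\int u(y)p(z,y)dy$, each derivative of $q$ is bounded uniformly in $v$. Apply a finite-difference formula of order $r$ to a primitive of $q$. For $0<\theta\le1$, it gives
$$|q(z)|\le C_r\Big\{\theta^{-1}\max_{1\le j\le r}\Big|\int_z^{z+j\theta}q\Big|+\theta^r\Big\}.$$
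Fix $\gamma>0$, and take $\theta=n^{-\gamma}$ and $r\ge1/\gamma$. For $|z|\le(2\log n)^{1/2}$, we have $\phi(z)\ge c/n$ and $\Phi([z,z+r\theta])\le C\phi(z)$. On this range, therefore,
$$|q(z)|\le Cn^{\gamma-1/2}(\log n)\,\phi(z)^{1/2}.$$
The remaining values of $z$ contribute $O(1/n)$ to $\|Tu\|^2=\int q^2/\phi$. Hence $\|Tu\|^2\le Cn^{2\gamma-1}(\log n)^{5/2}$, and $\gamma$ is arbitrary. ∎

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and $r>0$. Suppose deterministic inclusion functions $J_n$ satisfy the following conditions.*

*(a) There are $J_n'\in\mathcal J$ with $\mathbb E_A\int|J_n-J_n'|dy=O(h_n^\infty)$.*

*(b) The function $c_{J_n}$ is a sum of boundedly many terms $aG$ as in Lemma 1(iii), or an average of such sums, with uniform bounds.*

*(c) $\operatorname{cov}(J_n)\ge1-\alpha+h_n^r$.*

*Then Algorithm 1 has $\mathcal E_n\le\operatorname{len}(J_n)-2\ell+O(h_n^\infty)$.*

*Proof.* Work on $\Omega_n$, and let $u=v/w_0-1$ with $v\in\widehat{\mathcal W}$. Expand $c_{J_n}$ in the basis $e_k$. By Lemma 1(iii), the terms with $\mu_k>(1-\varepsilon)B^2$ have total $L^1$ norm $O(h_n^\infty)$.

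There are $O(\log n)$ other terms, and their coefficients are bounded. For each of them, Lemma 1(i), Lemma 4 and (S2) give $|\langle u,e_k\rangle|\le n^{-\varepsilon/2+o(1)}$. Thus $\int c_{J_n}u=O(h_n^\infty)$. Uniformly over $\widehat{\mathcal W}$,
$$\mathbb E_0\{\delta v(Y)J_n'(Z,Y)\mid Z\in A\}=\int c_{J_n'}(1+u)\ge1-\alpha+h_n^r-O(h_n^\infty).$$

Now sum the deviation bounds over the $m$ squares, each restricted to $z\in A$. The averages in (2.2) and in Step 2 of Algorithm 1 differ from their population values by
$$O\{m\epsilon_n\Phi(A)^{-1/2}\}=O(n^{-1/12}\sqrt{\log n}),$$
uniformly over $\mathcal W$ and $\mathcal J$. The margin added to $1-\alpha$ in (2.2) obeys the same bound.

So $J_n'$ is feasible for large $n$, and $\operatorname{len}(\widehat J)\le\operatorname{len}(J_n)+O(h_n^\infty)$. The complement of $\Omega_n$ contributes $O(1/n)$ to the truncated expected length. ∎

**Proof of Theorem 3.** Fix $\varepsilon\in(0,1)$, and now put $h=h_n/(1-\varepsilon)$. Let $\chi$ and $\eta$ be as in Section S3. For $\ell'$ near $\ell$, consider the band $|y-\rho z|\le\ell'$. Denote its coverage by $1-\alpha'$, its boundary density by $\lambda'$, its absolute boundary slope by $s'$, and its version of (S1) by $\mathcal R'$.

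In each case we construct an inclusion function $J$ that satisfies (a) and (b) uniformly in $\ell'$. Its coverage will be continuous in $\ell'$ and equal to $1-\alpha'+o(h^{3/2})$, again uniformly. The value of $\ell'$ is chosen at the end.

*Case (S).* Let $J(z,y)=\Lambda(y-\rho z)$, where
$$\Lambda(t)=1(|t|\le\ell')+\sum_{X\in\{\ell'+t,\ \ell'-t\}}\chi(X)\{G_*(X/h)-1(X\ge0)\}.$$
For small $\eta$, this function takes values in $[0,1]$. It is a smooth compactly supported function plus the two terms $\chi(X)G_*(X/h)$, which gives (b). Its Lipschitz constant is $O(1/h)$, so evaluation at the centers of the squares gives (a). Lemma 2(ii) yields
$$\mathcal R'(J)\le\{1+O(\eta)\}\,s'h^2/6.\tag{S12}$$
Each correction is odd in $X$, so $\operatorname{len}(J)=2\ell'$. By (S1), the coverage is $1-\alpha'+O(h^2)$.

*Case (M).* Let $F(t,y)=\int_{-\infty}^tp(z,y)dz$, and let $J$ be the indicator of the band. Then
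$$c_J(y)=F\{(y+\ell')/\rho,y\}-F\{(y-\ell')/\rho,y\}$$
is a Schwartz function, so (b) holds with $G=1$. The grid error in (a) is $O(1/L)$. The coverage is $1-\alpha'$, and $\mathcal R'(J)=0$.

*Case (F).* Fix $g\in\mathcal G$ with $I(g)<\infty$, and put $d=g-x_+$. Let $t_\pm(y)$ be the point of $\overline A$ nearest to $(y\pm\ell')/\rho$. Within the cell, the band is $\{t_-(y)<z<t_+(y)\}$ up to a null set.

Each corner of this band is a kink of one threshold $t\in\{t_-,t_+\}$. In the notation of (S5) and (S9), $F\{t(y),y\}=F(z_*,y)+\iota a(y)hx_+$ near that corner. For $|y-y_*|\le\eta$, replace $t$ by the solution $\widetilde t$ of
$$F\{\widetilde t(y),y\}=F(z_*,y)+\iota a(y)h\{x_++\chi(y-y_*)d(x)\}.\tag{S13}$$
The braces equal $(1-\chi)x_++\chi g\ge0$, and $d$ is bounded. So for small $\eta$ and large $n$, the solution lies in $\overline A$ and $\widetilde t-t=O(h)$.

The order $\widetilde t_-\le\widetilde t_+$ is preserved. Near an outer corner, the other threshold equals $z_*$ and is unchanged. Near any other corner, $t_+-t_-$ is bounded away from zero. Define $J=1\{\widetilde t_-(y)<z<\widetilde t_+(y)\}$.

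By Lemma 2(i), the new thresholds are uniformly Hölder of order $1/2$ on unit intervals. Also, $J$ vanishes unless $|y-\rho z|\le C$. Evaluation at the centers of the squares therefore gives (a), with error $O(L^{-1/2})$.

Subtracting the corner terms $\iota a\chi hx_+$ from $F\{t(y),y\}$ leaves a Schwartz function that does not depend on $n$. By (S13), $F\{\widetilde t(y),y\}$ is this function plus the terms
$$\iota a(y)\chi(y-y_*)\cdot hg\{\iota(y-y_*)/h\}.$$
The last factor has uniformly linear growth and spectrum in $[-(1-\varepsilon)B,(1-\varepsilon)B]$. Since $\Phi(A)c_J(y)=F\{\widetilde t_+(y),y\}-F\{\widetilde t_-(y),y\}$, condition (b) follows.

By (S13), the coverage is continuous in $\ell'$. It differs from $1-\alpha'$ by at most $Ch^2\int_{|x|\le\eta/h}|d|$, which is $o(h^{3/2})$ because $d\in L^2$.

It remains to bound $\mathcal R'(J)$. In the coordinate $\zeta$, the threshold moves from $x_+$ by $\tau(x)=\{1+O(\eta)\}\chi d(x)$. The integral of $|\zeta-x|$ over the swept segment is $\tau^2/2+x_-\tau$. Since $0\le\chi\le1$ and $d=g\ge0$ for $x<0$, this is at most $\{1+O(\eta)\}(d^2/2+x_-g)$. Summing over the corners gives
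$$\mathcal R'(J)\le\{1+O(\eta)\}\,\frac{2s'h^3I(g)}{\rho\Phi(A)}\sum_{z\in\partial A}\phi(z).\tag{S14}$$

*Choice of $\ell'$.* Fix $r\ge4$. By the intermediate value theorem, we can choose $\ell'=\ell+\theta$ so that $\operatorname{cov}(J)=1-\alpha+h_n^r$. Here $\theta=o(h^{3/2})$, and $\theta=O(h_n^r)$ in case (M). Since $\alpha'-\alpha=-2\lambda'\theta+O(\theta^2)$, identity (S1) for the band gives
$$\operatorname{len}(J)-2\ell=2\theta+\frac{\mathcal R'(J)+\alpha'-\alpha+h_n^r}{\lambda'}=\frac{\mathcal R'(J)}{\lambda'}+O(\theta^2+h_n^r).$$
Apply Lemma 5. In case (M), this gives $\mathcal E_n\le C_rh_n^r$ for every $r\ge4$. In cases (S) and (F), use (S12) and (S14), together with $s'/\lambda'\to\ell/\sigma^2$.

Algorithm 1 does not depend on $\varepsilon$, $\eta$ or $g$. We may therefore take the upper limit in $n$ and then let $\varepsilon\to0$, $\eta\to0$ and $I(g)\to\kappa$. This gives $\limsup\mathcal E_n/\Gamma_n\le1$. ∎

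**Proof of Remark 2.** Replace $\{Z\in A\}$ by the event that the subject is assigned to the cell. Section S1 is unchanged. Intersecting the events in (S11) with this event preserves finite Vapnik–Chervonenkis dimension, so Lemma 5 still holds. For the band, $c_J(y)$ is proportional to $\int_{(y-\ell')/\rho}^{(y+\ell')/\rho}k(z)p(z,y)dz$. This is a Schwartz function, so the argument for case (M) applies. ∎

## References

Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association 89*, 1012–1016.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics 9*, 323–375.

Carroll, R. J. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association 83*, 1184–1186.

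d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics 154*, 1–15.

Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. *Journal of the American Statistical Association 92*, 526–535.

Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association 117*, 1149–1166.

Lee, Y., E. Dobriban, and E. Tchetgen Tchetgen (2026). Distribution-free predictive inference with instrumental variables. arXiv:2610.35605.

Lei, J. and L. Wasserman (2014). Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society Series B 76*, 71–96.

Li, M., K. Han, and Y. Ma (2026). From matrix inversion to constraints: Provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.

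Li, W., W. Miao, and E. Tchetgen Tchetgen (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society Series B 85*, 913–935.

Littmann, F. (2006). Entire majorants via Euler–Maclaurin summation. *Transactions of the American Mathematical Society 358*, 2821–2836.

Shao, J. and L. Wang (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika 103*, 175–187.

Si, W., S. Park, I. Lee, E. Dobriban, and O. Bastani (2024). PAC prediction sets under label shift. In *International Conference on Learning Representations*.

Tibshirani, R. J., R. F. Barber, E. J. Candès, and A. Ramdas (2019). Conformal prediction under covariate shift. *Advances in Neural Information Processing Systems 32*.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society 12*, 183–216.

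Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

Yi, M., Y. Zhang, Y. Tang, and H. J. Wang (in press). Conformal prediction under nonignorable missingness. *Statistica Sinica*. doi:10.5705/ss.202025.0156.
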